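# The Best Computable Shell Bound for Independent Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Langford and McAllester gave two shell bounds on generalization error for finite classes. One uses the unknown distribution of true errors. The other uses the histogram of training errors, and can be looser even in the large sample limit. We determine how much of this gap can be closed in their model of independent hypotheses with a continuous limiting error profile. The answer is the uncomputable bound with the profile replaced by the solution of an obstacle problem in the complex plane. A linear program on the histogram attains this limit. Wherever in $(0,1)$ the limit is continuous and exceeds the training error, no function of the sample that bounds all hypotheses simultaneously does better on a random problem with the given profile. We also prove Langford and McAllester's conjecture on the limiting histogram. Finally, we give a family of problems on which, at training error zero, no distribution-free simultaneous bound improves their computable bound by a constant factor, although the uncomputable bound is exponentially smaller.

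**Keywords:** Sample complexity, shell bounds, lower bounds, binomial mixtures, potential theory

## 1. Introduction

A shell bound groups the hypotheses of a finite class by true error and applies the union bound separately to each group [7]. The group sizes are unknown. Langford and McAllester [12] showed that they may be replaced by counts of training errors. These counts are a blurred version of the true ones, so the bound becomes weaker. We ask how much of this loss is unavoidable. As in [12], every bound must hold for all hypotheses simultaneously.

For example, take $m$ examples and independent hypotheses. Suppose that $e^{cm}$ hypotheses have true error near $\epsilon/2$, and only subexponentially many have true error above $\epsilon$. The uncomputable bound gives a consistent hypothesis error at most $\epsilon$. For small $\epsilon$, the computable bound gives only about $c/\ln(1/\epsilon)$. We show that on a random problem of this kind every distribution-free bound must give at least the same value, leading constant included. If the hypotheses are known to be independent, one can gain a factor of $e=2.718\ldots$ and no more.

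Our main result treats every continuous profile $s$, where $e^{ms(q)}$ is roughly the number of hypotheses with true error $q$. We define a function $s^\sharp\ge s$ as the infimum of the superharmonic functions on $\mathbb C$ that lie above two obstacles. One obstacle is $s$, placed on the segment $[0,1]$. The other describes the sampling noise in the histogram. For independent hypotheses we give a computable bound that is asymptotically at most the shell bound for $s^\sharp$ (Theorem 4.1). A matching lower bound, on a random problem with profile $s$, applies to arbitrary functions of the class and the sample (Theorem 5.1). It covers every training error in $(0,1)$ at which this shell bound is continuous and exceeds the training error.

Section 6 draws consequences, again for independent hypotheses. The new limit is strictly below that of the computable bound of [12] wherever the two limits in [12] differ. It equals the uncomputable limit at any training error shared by only subexponentially many hypotheses. It can also reveal a phase transition that the exponential order of the counts does not determine.

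Langford [11] sharpened the lower order terms of the computable bound without changing its limit. Maurer [13] uses the distribution of training errors to bound a single draw from the Gibbs posterior. Zrnic and Fithian [20] use empirical gaps to correct for selecting the best of many dependent candidates. Gastpar et al. [6] prove that sample-based bounds cannot be uniformly tight in overparameterized settings. These works do not identify the best bound available for a given profile.

Several of our tools come from statistics. On the real segment, the noise obstacle is the sparse mixture detection boundary of Ingster [10], Donoho and Jin [4], and Cai and Wu [2]. That boundary describes adding a small component to a fixed population. Here the rest of the population can also be rearranged to conceal the addition, and this leads to the complex plane. Optimizing over a confidence set of mixing distributions appears in [1] and [9]. The duality behind our lower bound follows Donoho and Liu [5] and Polyanskiy and Wu [14], who also combine it with complex analysis. Binomial mixtures can be estimated in Wasserstein distance [18, 19], but that distance does not control the exponentially rare shells that matter here. The link between weighted polynomials and potentials is classical [16, 17].

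## 2. Mathematical Preliminaries

A *problem* is a finite class $\mathcal H$ together with a distribution on labeled examples. The sample $S$ consists of $m$ independent examples. We write $e(h)$ and $\hat e(h)$ for true and training error. A problem is *independent* if the variables $\hat e(h)$, $h\in\mathcal H$, are independent.

Fix $\delta\in(0,1)$. As in [12], $\forall^\delta S$ means "with probability at least $1-\delta$ over $S$", and $\mathtt{lub}$ denotes the least upper bound in $[0,1]$. A *bound* assigns to each $h$ a number $\beta(h)$, which may depend in any way on $\mathcal H$ and $S$. It is *sound* for a problem if $\forall^\delta S\ \forall h\ \ e(h)\le\beta(h)$. It is *distribution-free* if it is sound for all problems.

Let $H$ be the binary entropy in nats. For $p\in[0,1]$ we extend the KL-divergence to complex $z$ by

$$D(p\|z)=-H(p)-p\ln|z|-(1-p)\ln|1-z|,$$

with $0\ln 0=0$. This function is superharmonic in $z$ and jointly lower semicontinuous. We use the basic facts about superharmonic functions in [15] freely.

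The polynomials $b_k(z)=\binom mk z^k(1-z)^{m-k}$, $0\le k\le m$, are a basis for the polynomials of degree at most $m$. The usual estimate of binomial coefficients [3] gives

$$\frac{e^{-mD(k/m\|z)}}{m+1}\le |b_k(z)|\le e^{-mD(k/m\|z)}. \tag{1}$$

For $0<q<1$ put $\theta(q)=\ln\frac q{1-q}$. Then

$$D(p\|q)-D(p'\|q)=H(p')-H(p)+(p'-p)\theta(q). \tag{2}$$

The *shells* are $I_1=[0,\frac1m]$ and $I_j=(\frac{j-1}m,\frac jm]$ for $2\le j\le m$. Let $s:[0,1]\to[0,\infty)$ be continuous and put $M=\max s$. Finite measures $\nu_m$ on $[0,1]$ *have profile* $s$ if

$$\max_j\left|\tfrac1m\ln\max(1,\nu_m(I_j))-s(j/m)\right|\to0 .$$

A sequence of problems has profile $s$ if the counting measures of their true errors do. This is the asymptotic setting of [12]. The *smeared profile* is

$$u(p)=\max_{q\in[0,1]}\,[s(q)-D(p\|q)]. \tag{3}$$

Note that $s\le u\le M$. Away from phase transitions, the uncomputable and computable bounds of [12] for independent problems have the limits

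$$B(p)=\mathtt{lub}\{q:D(p\|q)\le s(q)\},\qquad \hat B(p)=\mathtt{lub}\{q:D(p\|q)\le u(q)\}.$$

The second formula depends on their Conjecture 6.1, which is Corollary 3.3 below.

**Lemma 2.1** *The function $u$ is continuous and $H-u/2$ is concave. If $\nu_m$ has profile $s$ and $\mu_k=\int b_k\,d\nu_m$, then uniformly in $k$,*

$$\ln\max(1,\mu_k)=m\,u(k/m)+o(m).$$

**Proof** The function $u-H$ is the supremum over $0<q<1$ of the affine functions $s(q)+p\ln q+(1-p)\ln(1-q)$. So it is finite, convex and lower semicontinuous on $[0,1]$, and hence continuous. Also $H-u/2=H/2-(u-H)/2$ is concave.

Summing over shells and using the uniform continuity of $s$ gives

$$\int e^{-ms}\,d\nu_m\le e^{o(m)}. \tag{4}$$

By (1) and (3), $b_k(x)\le e^{m(u(k/m)-s(x))}$ on $[0,1]$. The upper estimate follows.

For the lower estimate fix $\epsilon>0$. Choose $\gamma>0$ so that $-\ln(1-\gamma)\le\epsilon$ and $s$ varies by at most $\epsilon$ on intervals of length $\gamma$. Let $p=k/m$ and let $q$ attain (3). We may assume $u(p)>2\epsilon$, so $s(q)>2\epsilon$. The interval $[(1-\gamma)q,(1-\gamma)q+\gamma]$ contains $q$. On it $x\ge(1-\gamma)q$ and $1-x\ge(1-\gamma)(1-q)$, so $D(p\|x)\le D(p\|q)+\epsilon$. For large $m$, independently of $k$, it contains a shell of mass at least $e^{m(s(q)-2\epsilon)}$. Hence $\mu_k\ge e^{m(u(p)-3\epsilon)}/(m+1)$. ∎

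## 3. The Upper Bound

Let $n_k$ be the number of hypotheses that make exactly $k$ errors on $S$. If $\nu$ is the counting measure of true errors, then $n_k$ has mean $\mu_k=\int b_k\,d\nu$.

**Lemma 3.1** *In an independent problem each count is accurate to about its square root. More precisely, for any $\Lambda>0$, with probability at least $1-(m+1)/\Lambda$, every $k$ satisfies*

$$|n_k-\mu_k|\le\sqrt{\Lambda\mu_k},\qquad \mu_k\le2n_k+\Lambda,\qquad n_k\le2\mu_k+\Lambda .$$

**Proof** The variance of $n_k$ is at most $\mu_k$. Chebyshev's inequality and the union bound give the first inequality. The others follow from $\sqrt{\Lambda\mu_k}\le(\Lambda+\mu_k)/2$. ∎

Now set $\Lambda=2(m+1)/\delta$. Let $\mathcal C$ be the set of finite positive measures $\nu'$ on $[0,1]$ such that

$$\left|\int b_k\,d\nu'-n_k\right|\le\sqrt{\Lambda(2n_k+\Lambda)}\quad\text{for all }k.$$

Our bound for a hypothesis with $k$ errors is

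$$\beta^*(k)=\mathtt{lub}\left\{q:\ \exists\nu'\in\mathcal C\ \ \int_{[q,1]}b_k\,d\nu'\ge\frac1\Lambda\right\}. \tag{5}$$

It depends only on the histogram, $m$ and $\delta$. For each $q$, the condition in (5) is a linear feasibility problem in $\nu'$.

**Theorem 3.2** *The bound (5) is sound for every independent problem. That is,*

$$\forall^\delta S\ \ \forall h\in\mathcal H\qquad e(h)\le\beta^*(m\hat e(h)).$$

**Proof** By Lemma 3.1, $\nu\in\mathcal C$ with probability at least $1-\delta/2$. Let $A_k$ be the set of $h$ with $\int_{[e(h),1]}b_k\,d\nu<1/\Lambda$. Applying this condition to a member of least true error shows that $\sum_{h\in A_k}b_k(e(h))<1/\Lambda$. So with probability at least $1-\delta/2$, there is no $k$ for which a member of $A_k$ makes exactly $k$ errors. When both events hold, $\nu$ witnesses that $e(h)$ belongs to the set in (5) for $k=m\hat e(h)$. ∎

We can also apply Lemma 3.1 with $m^3$ in place of $\Lambda$. The failure probabilities are then summable. So for a sequence of independent problems, with probability 1, all large $m$ and all $k$ satisfy

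$$|n_k-\mu_k|\le\sqrt{m^3\mu_k},\qquad \mu_k\le 2n_k+m^3,\qquad n_k\le2\mu_k+m^3. \tag{6}$$

**Corollary 3.3** *For independent problems with profile $s$, with probability 1,*

$$\max_k\left|\tfrac1m\ln\max(1,n_k)-u(k/m)\right|\to0.$$

*In particular, Conjecture 6.1 of [12] holds.*

**Proof** Combine (6) and Lemma 2.1. The conjecture concerns $\frac1m\ln\max(1,2\sum_k n_k)$, where $k/m$ ranges over a nonempty window shrinking to $p$. The sum has at most $m+1$ terms and $u$ is continuous. So this quantity tends to $u(p)$, uniformly in $p$. ∎

## 4. Asymptotic Analysis and the Obstacle Problem

Adding $e^{ma}$ hypotheses of true error $q$ raises the expected count at training error $p$ by about $e^{m(a-D(p\|q))}$. The noise in that count is about $e^{mu(p)/2}$. This motivates the *noise obstacle*

$$\eta(z)=\min_{p\in[0,1]}\,[u(p)/2+D(p\|z)],\qquad z\in\mathbb C .$$

Put $G=H-u/2$ and $F(x,y)=\max_p e^{G(p)}x^py^{1-p}$, with $0^0=1$. Then $e^{-\eta(z)}=F(|z|,|1-z|)$. The function $F$ is positive, continuous and homogeneous of degree one on the closed quadrant minus the origin. (For continuity at an axis, note that the maximizing $p$ tends to 0 as $x/y\to0$.) So $\eta$ is continuous, and $\eta(z)+\ln|z|$ has a finite limit at infinity. Since $\min_pD(p\|z)=-\ln(|z|+|1-z|)$, we also have

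$$\eta(z)\le M/2-\ln(|z|+|1-z|). \tag{7}$$

Let $\phi$ equal $\max(s,\eta)$ on $[0,1]$ and $\eta$ elsewhere. It is upper semicontinuous, invariant under conjugation, and at most $M$. Call $f$ *admissible* if it is superharmonic on $\mathbb C$ and $f\ge\phi$. The constant $M$ is admissible. Define

$$s^\sharp(q)=\inf\{f(q):f\text{ admissible}\},\qquad B^\sharp(p)=\mathtt{lub}\{q:D(p\|q)\le s^\sharp(q)\}. \tag{8}$$

The following is the first half of our main result.

**Theorem 4.1** *For any sequence of independent problems with profile $s$, and any $k_m$ with $k_m/m\to p$, with probability 1,*

$$\limsup_{m\to\infty}\beta^*(k_m)\le B^\sharp(p).$$

We need two lemmas. The first explains why $\eta$ is defined off the real line.

**Lemma 4.2** *Let $P=\sum_k c_kb_k$.*

*(a) If $|c_k|\le e^{-mu(k/m)/2}$ for all $k$, then $|P|\le(m+1)e^{-m\eta}$ on $\mathbb C$.*

*(b) If $|P|\le e^{-m\eta}$ on $\mathbb C$, then $|c_k|\le(m+1)e^{-mu(k/m)/2}$ for all $k$.*

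**Proof** Part (a) follows from (1). For (b), let

$$Q(t)=(1+t)^mP\left(\frac t{1+t}\right)=\sum_kc_k\binom mkt^k.$$

By homogeneity, $|Q(t)|\le F(|t|,1)^m$. Cauchy's estimate on the circle $|t|=e^r$ gives

$$|c_k|\binom mk\le\exp\left(m\max_p\,[G(p)+(p-k/m)r]\right).$$

Since $G$ is concave and continuous, the infimum of the right side over $r\in\mathbb R$ is $e^{mG(k/m)}$. Now use $\binom mk\ge e^{mH(k/m)}/(m+1)$. ∎

The second lemma is a version of Siciak's theorem [17]. We give a proof because our obstacle is discontinuous and is defined on the whole plane.

**Lemma 4.3** *If $s^\sharp(q)<a$, there are $d\ge1$ and a complex polynomial $R$ of degree at most $d$ with $|R|\le e^{-d\phi}$ on $\mathbb C$ and $|R(q)|>e^{-da}$.*

**Proof** Put $\ell(z)=\frac12\ln(1+|z|^2)$. We use the following form of the Riesz–Hadamard representation [8, Chapter 4]. If $v\not\equiv-\infty$ is subharmonic on $\mathbb C$ and $v\le\ell+O(1)$, then

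$$v(z)=C+\int(\ln|z-w|-\ell(w))\,d\sigma(w)$$

for a constant $C$ and a positive measure $\sigma$ of mass at most 1.

Choose an admissible $f$ and $\epsilon>0$ with $f(q)+\epsilon<a$. The representation applies to $v=-f\le-\eta$. Place the missing mass at $\infty$, so that $\sigma$ is a probability measure on the Riemann sphere. Let $K(z,w)=\ln|z-w|-\ell(z)-\ell(w)$ be the logarithm of chordal distance. It is upper semicontinuous and nonpositive on pairs of points of the sphere, with $K(z,\infty)=-\ell(z)$. The function

$$U(z)=C+\int K(z,w)\,d\sigma(w)$$

equals $-f-\ell$ on $\mathbb C$.

The function $\psi=\phi+\ell$ is upper semicontinuous and extends continuously to $\infty$. We have $U+\psi\le0$ on $\mathbb C$. This also holds at $\infty$. Indeed, the average of $K(\cdot,w)$ over $|z|=r$ is at least $K(\infty,w)+\ln r-\ell(r)$, so $U(\infty)\le\limsup_{z\to\infty}U(z)$.

Draw $w_1,w_2,\ldots$ independently from $\sigma$ and put $U_d=C+\frac1d\sum_{i\le d}K(\cdot,w_i)$. With probability 1 the empirical measures converge weakly to $\sigma$ and $U_d(q)\to U(q)$. Fix such a sequence. If $z_d\to z$ along any subsequence, upper semicontinuity of $K$ gives $\limsup U_d(z_d)\le U(z)$. By compactness of the sphere, $U_d+\psi\le\epsilon$ everywhere for large $d$.

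Finally, $e^{d(U_d+\ell-\epsilon)}$ is the modulus of a polynomial $R$ whose roots are the finite $w_i$ with $i\le d$. For large $d$ it is at most $e^{-d\phi}$, and $\frac1d\ln|R(q)|\to-f(q)-\epsilon>-a$. ∎

The function $-\frac1d\ln|R|$ is itself admissible, and it is less than $a$ near $q$. So $s^\sharp$ is upper semicontinuous, and the set defining $B^\sharp(p)$ is closed.

**Proof of Theorem 4.1** Assume (6). By Lemma 2.1, uniformly over $k$ and $\nu'\in\mathcal C$,

$$\left|\int b_k\,d\nu'-\mu_k\right|\le e^{mu(k/m)/2+o(m)}.$$

Fix $q_1\in(B^\sharp(p),1]$ and $q\in[q_1,1]$. Choose $a,a'$ with $s^\sharp(q)<a<a'<D(p\|q)$. Take $R$ and $d$ from Lemma 4.3 and put

$$P(z)=\left(R(z)\overline{R(\bar z)}\right)^{\lfloor m/(2d)\rfloor}=\sum_kc_kb_k(z).$$

This polynomial is nonnegative on $[0,1]$, and $|P|\le e^{2dM}e^{-m\phi}$ on $\mathbb C$. By (4) and Lemma 4.2(b), every $\nu'\in\mathcal C$ satisfies

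$$\int P\,d\nu'\le\int P\,d\nu_m+\sum_k|c_k|\left|\int b_k\,d\nu'-\mu_k\right|\le e^{o(m)} .$$

There is a neighborhood $V$ of $q$ in $[0,1]$ on which $P\ge e^{-ma}$ and $b_{k_m}\le e^{-ma'}$ for all large $m$. The second inequality uses (1) and the lower semicontinuity of $D$. Hence

$$\int_Vb_{k_m}\,d\nu'\le e^{-m(a'-a)+o(m)}.$$

Finitely many such neighborhoods cover $[q_1,1]$. So for large $m$, every $\nu'\in\mathcal C$ has $\int_{[q_1,1]}b_{k_m}\,d\nu'<1/\Lambda$, and $\beta^*(k_m)\le q_1$. ∎

## 5. Asymptotic Optimality of (5)

We use the independent problems constructed in [12]. Given $q_1,\ldots,q_N$, the instances are $x\in\{0,1\}^N$ and the hypotheses are the $N$ coordinates. The label $y$ is a fair coin, and each $x_i$ differs from $y$ independently with probability $q_i$. The class depends only on $N$.

For a finite measure $\lambda$ on $[0,1]$, let $\Pi(\lambda)$ be the random problem of this form whose true errors are the points of a Poisson process of intensity $\lambda$, listed in random order. The *reference problem* for $s$ is $\Pi(\lambda_m)$, where

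$$d\lambda_m=m^2e^{ms(x)}\,dx.$$

Every shell has expected size at least $m$. By Chernoff's bound and the Borel–Cantelli lemma, all shell sizes are eventually within a factor 2 of their means. So the reference problems have profile $s$ with probability 1.

We say that a bound $\beta$ *stays above $q$ at $k_m$* if, for some $\kappa>0$, the following holds with probability at least $1-\delta-o(1)$ over the reference problem and its sample. At least $e^{\kappa m}$ hypotheses make $k_m$ errors, and all but a fraction $e^{-\kappa m}$ of them have $\beta(h)\ge q$.

The following is the second half of our main result.

**Theorem 5.1** *Let $\beta$ be sound for all independent problems, and let $k_m/m\to p$.*

*(a) If $0<q<1$ and $D(p\|q)<s^\sharp(q)$, then $\beta$ stays above $q$ at $k_m$.*

*(b) If $0<p<B^\sharp(p)$ and $B^\sharp$ is continuous at $p$, then $\beta$ stays above every $q<B^\sharp(p)$ at $k_m$.*

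The function $B^\sharp$ is nondecreasing, so it has at most countably many discontinuities. The proof compares the reference problem with a second problem that has almost the same sample distribution.

**Lemma 5.2** *Consider a second sequence of random problems on coordinate classes, for each of which $\beta$ is sound. Suppose some hypotheses of true error $q$ are marked, and let $T$ count the marked hypotheses with $k_m$ errors. Assume that*

*(i) the law of $(N,S)$ is within $o(1)$ in total variation of its law under the reference problem;*

*(ii) for some $\kappa>0$, $T\ge e^{2\kappa m}$ with probability $1-o(1)$;*

*(iii) given $(N,S,T)$, these $T$ hypotheses form a uniformly random subset of those with $k_m$ errors.*

*Then $\beta$ stays above $q$ at $k_m$.*

**Proof** Let $E$ be the event that more than a fraction $e^{-\kappa m}$ of the hypotheses with $k_m$ errors have $\beta(h)<q$. In the second problem, condition on values of $(N,S,T)$ for which $E$ holds and $T\ge e^{2\kappa m}$. By (iii), $\beta$ fails on a marked hypothesis with probability at least $1-\exp(-e^{\kappa m})$. Soundness and (ii) therefore give $\Pr(E)\le\delta+o(1)$. Also $n_{k_m}\ge T\ge e^{\kappa m}$ with probability $1-o(1)$. Both $E$ and $n_{k_m}$ are determined by $(N,S)$, so (i) transfers these statements to the reference problem. ∎

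To check (i), give each hypothesis its error pattern $v\in\{0,1\}^m$. Under $\Pi(\lambda)$ the numbers of hypotheses with the various patterns are independent Poisson variables. A pattern with $k$ errors has mean $\alpha_v=\int b_k\,d\lambda/\binom mk$. Given these numbers, $(N,S)$ is obtained by ordering the patterns at random and drawing fair labels.

The KL-divergence of a Poisson law of mean $\alpha'$ from one of mean $\alpha$ is at most $(\alpha'-\alpha)^2/\alpha$. By Pinsker's inequality, (i) therefore holds for pattern means $\alpha'_v$ whenever

$$\sum_v\frac{(\alpha'_v-\alpha_v)^2}{\alpha_v}\to0. \tag{9}$$

We also need a standard comparison of polynomial norms.

**Lemma 5.3** *Uniformly over real polynomials $P$ of degree at most $m$,*

$$\max_{[0,1]}|P|e^{ms}\le e^{o(m)}\int|P|\,d\lambda_m .$$

**Proof** Given $\epsilon>0$, choose a polynomial $w$ with $e^{s-\epsilon}\le w\le e^{s+\epsilon}$ on $[0,1]$. Then $Q=Pw^m$ has degree at most $d=m(1+\deg w)$. Markov's polynomial inequality states that $|Q'|\le2d^2\max|Q|$ on $[0,1]$. So $|Q|$ is at least half its maximum on an interval of length $1/(4d^2)$. This gives $\max|P|e^{ms}\le8d^2e^{2\epsilon m}\int|P|e^{ms}dx$. Since $\epsilon$ is arbitrary, the lemma follows. ∎

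**Proof of Theorem 5.1** For (a), choose $a$ with $D(p\|q)<a<s^\sharp(q)$. Let $\mu_k=\int b_k\,d\lambda_m$. Since $\mu_k\ge m^2/(m+1)$, Lemma 2.1 gives $\mu_k=e^{mu(k/m)+o(m)}$. For real $P=\sum c_kb_k$ define

$$\|P\|=\int|P|\,d\lambda_m+\sum_k|c_k|\sqrt{\mu_k}.$$

By Lemmas 5.3 and 4.2(a), there is a sequence $\epsilon_m\to0$ such that $\|P\|=1$ implies $|P|\le e^{-m(\phi-\epsilon_m)}$ on $\mathbb C$. Then $\epsilon_m-\frac1m\ln|P|$ is admissible, so $|P(q)|\le e^{-m(s^\sharp(q)-\epsilon_m)}$. Thus for large $m$ and all $P$,

$$m\,e^{ma}P(q)\le\|P\|. \tag{10}$$

Let $Z\subset\mathbb R^{m+1}$ consist of the vectors with coordinates $\int b_kg\,d\lambda_m+\xi_k\sqrt{\mu_k}$, where $g$ is measurable, $|g|\le1$ and $|\xi_k|\le1$. This set is convex, and it is compact by weak-* compactness of the unit ball of $L^\infty$. Its support function at $(c_k)$ is $\|P\|$. By (10) and the separation theorem, $Z$ contains the vector $(me^{ma}b_k(q))_k$. Fix $g$ and $\xi$ representing this vector.

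Let $\lambda'_m$ be $(1-g/m)\lambda_m$ plus an atom of mass $e^{ma}$ at $q$. This is a positive measure, and

$$\int b_k\,d\lambda'_m-\mu_k=\frac{\xi_k\sqrt{\mu_k}}m.$$

For $\Pi(\lambda'_m)$ the sum in (9) is therefore at most $(m+1)/m^2$, which gives (i). Mark the hypotheses of true error exactly $q$. Then $T$ is Poisson with mean $e^{ma}b_{k_m}(q)$, which grows exponentially by (1). This gives (ii). Given $N$, the hypotheses are independent and identically distributed, and the conditional probability of a mark given a pattern depends only on its number of errors. This gives (iii). Lemma 5.2 now proves (a).

For (b), let $p'\uparrow p$ and $q=B^\sharp(p')$. Then $q\to B^\sharp(p)$, so eventually $p<q<1$. Since the set defining $B^\sharp(p')$ is closed,

$$D(p\|q)<D(p'\|q)\le s^\sharp(q),$$

and (a) applies. ∎

## 6. Relating $s^\sharp$ and $s$

For each $p$, the function $u(p)+D(p\|\cdot)$ is admissible. Put $s^c(q)=\min_p[u(p)+D(p\|q)]$. On $[0,1]$ we then have

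$$\max(s,\eta)\le s^\sharp\le s^c\le u. \tag{11}$$

Writing $B^c$ for the shell bound of $s^c$, we get $B\le B^\sharp\le B^c\le\hat B$. The function $s^c$ is continuous, by the argument used for $\eta$, and its smeared profile is again $u$. So the exponential order of the counts does not distinguish $s$ from $s^c$.

**Theorem 6.1** *Let $p<1$.*

*(a) If $B(p)<\hat B(p)$, then $B^\sharp(p)<\hat B(p)$.*

*(b) If $u(p)=0$, then $B^\sharp(p)=B(p)$.*

**Proof** For (a), let $q=\hat B(p)$. Then $0<q<1$ and $D(p\|q)=u(q)>s(q)$. The set defining $B^\sharp(p)$ is closed and lies in $[0,q]$, so it suffices to show $s^\sharp(q)<u(q)$.

The admissible function $f=u(q)+D(q\|\cdot)$ is harmonic off $\{0,1\}$, tends to $\infty$ at 0, and is at least $\eta+u(q)/2$. Choose a nonreal $z_0$ with $f(z_0)>M$. Choose a bounded Jordan domain $\Omega$ containing $q$ and $z_0$, whose closure meets $[0,1]$ only inside a small interval about $q$ in $(0,1)$ on which $f>s$. Let $A=\max_{\overline\Omega}f$. Take $\epsilon>0$ with $A-\epsilon\ge M$ and $f\ge\phi+\epsilon$ on $\overline\Omega$.

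The function $\min(f,A-\epsilon)$ is admissible. Replace it inside $\Omega$ by the harmonic function with the same boundary values, and call the result $f_1$. Then $f_1$ is superharmonic, and $f_1\ge f-\epsilon\ge\phi$ in $\Omega$ by the minimum principle. So $f_1$ is admissible. The difference $f-f_1$ is harmonic and nonnegative in $\Omega$, and positive at a boundary point where $f=A$. Hence $f_1(q)<f(q)=u(q)$.

For (b), fix $q$ with $B(p)<q<1$. For $p<p'<1$ let $r\in(0,1)$ attain $u(p')$. Since $s(r)\ge D(p'\|r)$, every limit point of $r$ as $p'\downarrow p$ is at most $B(p)$. Fix $p'$ with $r<q$. From $u(p)=0$ we have $s(r)\le D(p\|r)$. Now (11) and (2) give

$$s^\sharp(q)\le D(p\|r)-D(p'\|r)+D(p'\|q)=D(p\|q)-(p'-p)(\theta(q)-\theta(r))<D(p\|q).$$

So $B^\sharp(p)\le B(p)$. ∎

We next ask when the whole profile can be recovered. Write $q=(1+\cos\omega)/2$.

**Theorem 6.2** *Suppose $s(q)=\sum_{n\ge0}a_n\cos n\omega$ with $\sum n|a_n|<\infty$. If $s^\sharp=s$ on $[0,1]$, then*

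$$1+\sum_{n\ge1}n\,a_n\cos n\omega\ge0\quad\text{for all }\omega. \tag{12}$$

*The converse holds provided that $2\min s-\max s\ge2\ln2$.*

**Proof** Write $z=(1+\cos(\omega+iy))/2$, so that $|z|+|1-z|=\cosh y$. Define

$$W(z)=\sum_{n\ge0}a_ne^{-n|y|}\cos n\omega-|y|.$$

This function is continuous, harmonic off $[0,1]$, equal to $s$ on $[0,1]$, and equal to $-\ln|z|+O(1)$ at infinity. Across $y=0$, its derivative in $y$ jumps by $-2$ times the left side of (12). The points 0 and 1 are removable, so $W$ is superharmonic exactly when (12) holds.

For admissible $f$, the difference $f-W$ is superharmonic off $[0,1]$, is bounded below, and has nonnegative lower limits on $[0,1]$. The extended minimum principle, with exceptional point $\infty$, gives $f\ge W$. So $s^\sharp(q)$ is at least the average of $W$ over any circle centered at $q$. If $s^\sharp=s$ on $[0,1]$, this makes $W$ superharmonic.

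For the converse, the sum in $W$ is a Poisson integral of $s$, so it is at least $\min s$. By the size condition and (7),

$$W\ge M/2+\ln2-|y|\ge M/2-\ln\cosh y\ge\eta.$$

Thus under (12) the function $W$ is admissible, and $s^\sharp=s$. ∎

For instance, let $s=c+\epsilon\cos n\omega$ with $\epsilon>0$ and $c\ge3\epsilon+2\ln2$. Then $s^\sharp=s$ if and only if $n\epsilon\le1$. Here $\eta\le s$ on $[0,1]$, so for $n\epsilon>1$ the lower bound goes strictly beyond the sparse detection boundary.

**Theorem 6.3** *Some phase transitions are computable although $B^c$ has none. More precisely, let $0<c<\ln2$ and*

$$s(q)=\min\left(c,\ \frac c2+\gamma\ln\frac1{|2q-1|}\right).$$

*For all small $\gamma>0$, $B^\sharp=B$ and this function is discontinuous on $[0,1)$, while $B^c$ is continuous there.*

**Proof** The same formula defines a superharmonic function on $\mathbb C$. For $\gamma\le1$ it is at least $\eta$, by (7) and the inequality $\max(1,|2z-1|)\le|z|+|1-z|$. So $s^\sharp=s$.

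Let $p_0<1/2$ solve $D(p_0\|1/2)=c$. Choose $q_1\in(p_0,1/2)$ with $D(p_0\|q_1)>c/2$ and $D(0\|q_1)>c$. For small $\gamma$ we have $s(q_1)<D(p_0\|q_1)$, so $B$ omits the value $q_1$ on $[0,p_0]$. But $B(0)<q_1$ and $B(p_0)\ge1/2$. Hence $B$ is discontinuous.

By (2),

$$\theta(B^c(p))=\min_{p'>p}\frac{u(p')-H(p')+H(p)}{p'-p}.$$

Since $u\ge c/2$, the minimizing $p'$ stays away from $p$, locally uniformly on $[0,1)$. So $B^c$ is continuous. ∎

## 7. Limits on Distribution-Free Improvements

Theorem 5.1 applies in particular to distribution-free bounds. For these, the second problem in Lemma 5.2 need not be independent, and more can be hidden. We now prove the claims made about the example in the introduction.

**Theorem 7.1** *Fix $c>0$ and $0<\gamma<1$, and let $\epsilon$ be sufficiently small. Let $s$ be any continuous profile with $0\le s\le c$, $s(\epsilon/2)=c$ and $s=0$ on $[\epsilon,1]$. Put $t=c/\ln(1/\epsilon)$.*

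*(a) $B(0)\le\epsilon$ and $(1-\gamma)t\le\hat B(0)\le(1+\gamma)t$.*

*(b) $B^\sharp(0)\le(1+\gamma)^2t/e$, and every bound sound for all independent problems stays above $(1-\gamma)^2t/e$ at $k_m=0$.*

*(c) Every distribution-free bound stays above $(1-\gamma)^3t$ at $k_m=0$.*

By the uniform convergence in Corollary 3.3, the computable bound of [12] has upper limit at most $\hat B(0)$ on consistent hypotheses. So (a) and (c) show that its leading constant on this family is optimal.

**Proof** Put $L=\ln(1/\epsilon)$ and $p_\pm=(1\pm\gamma)t$. For small $\epsilon$,

$$u-H\ge\gamma c/2\ \text{ on }[0,p_-],\qquad u=0\ \text{ on }[p_+,1]. \tag{13}$$

For the first claim, take $q=\epsilon/2$ in (3). This gives $u(p)-H(p)\ge c-p(L+\ln2)-\epsilon$. For the second, treating $q\le\epsilon$ and $q\ge\epsilon$ separately gives $u(p)\le\max(0,c+H(p)-pL)$. For $p\ge p_+$ we have $H(p)\le p\ln(e/p_+)=p\cdot O(\ln L)$, so the second entry of the maximum is negative.

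Part (a) follows from (13) and $D(0\|q)=-\ln(1-q)$.

For (b), suppose $q>0$ and $D(0\|q)\le s^\sharp(q)$. By (11) and (13), $D(0\|q)\le D(p_+\|q)$. Then (2) gives

$$q\le e^{\theta(q)}\le e^{-H(p_+)/p_+}=p_+(1-p_+)^{(1-p_+)/p_+}\le(1+\gamma)p_+/e.$$

In the other direction, define $q$ by $e^{\theta(q)}=p_-/e$, so that $q\ge(1-\gamma)p_-/e$. By (2) and $H(p)\le p\ln(e/p)$,

$$D(0\|q)-D(p\|q)\le p\ln(p_-/p).$$

For $p>p_-$ the right side is negative. For $p\le p_-$ it is at most $p_-<\gamma c/4\le u(p)/2$. So $D(0\|q)<\eta(q)\le s^\sharp(q)$, and Theorem 5.1(a) applies.

For (c), add to the reference problem a Poisson number of marked coordinates, with mean $\tau=e^{m\gamma c/5}$, and order all coordinates at random. Declare each example *hard* with probability $(1-\gamma)p_-$, independently of its label and of the unmarked errors. Marked hypotheses err independently with probability $1-\gamma$ on hard examples, and are correct on the others. This defines a distribution on labeled examples under which each marked hypothesis has true error $(1-\gamma)^3t$.

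Let $J$ be the set of hard positions in the sample. With probability $1-o(1)$ we have $|J|\le p_-m$. Condition on such a $J$. The pattern counts are then independent Poisson variables with means $\alpha_v+\tau\pi(v)$, where $\pi$ is a probability distribution on patterns whose errors lie in $J$. By Lemma 2.1 and (13), these patterns have $\alpha_v\ge e^{m\gamma c/2-o(m)}$. So the sum in (9) is at most

$$\tau^2e^{-m\gamma c/2+o(m)}\to0.$$

Averaging over $J$ gives condition (i) of Lemma 5.2.

Given $J$, the number of consistent marked hypotheses is Poisson with mean

$$\tau\gamma^{|J|}\ge e^{m(\gamma c/5-p_-\ln(1/\gamma))}.$$

The exponent is positive for small $\epsilon$, which gives (ii). Consistent hypotheses have identical patterns and the order is random, which gives (iii). ∎

## 8. Discussion and Conclusion

For independent hypotheses, the gap between the two bounds of Langford and McAllester splits at $B^\sharp$. The part above $B^\sharp$ is removed by using the counts to the precision that their variance allows. The part below it cannot be removed, under the conditions of Theorem 5.1, because the sample might equally have come from a problem containing many bad hypotheses. The optimality is over problems with a given profile. A bound tailored to one fixed problem may do better on that problem.

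The upper bound needs its independence assumption. The proofs use only pairwise independence, but Theorem 7.1 shows that (5) is not sound for all problems. Among distribution-free bounds, we have shown that the original computable bound has the best leading constant on one family. We have not determined the best distribution-free function of the whole sample for every profile.
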